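# ON THE NUMBER OF OBSERVATIONS NEEDED TO ESTIMATE THE FEASIBLE SET OF A JOINT CHANCE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

Empirical estimates of a joint chance constraint with $l$ random right-hand sides are usually studied by estimating the constraint probability uniformly. This takes a number $N$ of observations proportional to $l$. We ask how many observations are needed to locate the feasible set itself in the Euclidean Hausdorff distance.

We consider monotone constraints of at least linear growth, and laws on the non-negative orthant whose hazard gradient is bounded below. For a fixed level and $N\ge C\ln(el)$ independent observations, the empirical feasible set has error $O(\sqrt{\ln(el)/N}+\sqrt l/N)$, whatever the number of decision variables. Both terms are necessary. A cardinality restriction removes the second term and attains the minimax rate. If $l\to\infty$ and $l\ln l=o(N)$, the unrestricted estimate is asymptotically minimax, and we find the exact constant. We also bound the errors of optimal values and treat $\Phi$-mixing samples.

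## 1. INTRODUCTION

Let $\xi$ be a random vector in $\mathbb R^l_+$ with law $P$,

$\xi^1,\dots,\xi^N$ be observations with this law and $P_N$ their empirical measure,

$\mathsf E$ and $\mathsf E_N$ be the expectations under $P$ and $P_N$,

$f=(f_1,\dots,f_l)$ be a mapping from $\mathbb R^n_+$ to $\mathbb R^l_+$, and $g(x,z)$ a continuous real function.

Inequalities between vectors are componentwise. For $\alpha\in(0,1)$ put

$$G(y)=P\{z: z\ge y\},\qquad X(\alpha)=\{x\in\mathbb R^n_+:G(f(x))\ge\alpha\},$$

and define $G_N$ and $X_N(\alpha)$ in the same way from $P_N$. Then $X_N(\alpha)$ estimates $X(\alpha)$, and $\inf_{X_N(\alpha)}\mathsf E_Ng(x,\xi)$ estimates $\inf_{X(\alpha)}\mathsf Eg(x,\xi)$.

Kaňková [8] studied these estimates for densities lying between positive constants $\vartheta_1,\vartheta_2$ on a box. She bounded the probability of

$$X(\alpha+t)\subset X_N(\alpha)\subset X(\alpha-t)\tag{1}$$

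and deduced from (1) a Hausdorff error of order $t^{1/l}$. Later stability results are linear in $\sup|G_N-G|$. See [6] for optimal values under $r$-concave laws, and [3] for level sets under a gradient condition. However, for $N\ge l$ this supremum has order $\sqrt{l/N}$ even for the uniform law [4], [5]. The sample sizes which guarantee feasibility in [10] likewise grow at least linearly in $l$ or in $n$.

We show that (1) indeed needs $N$ of order $l$, whatever estimate is used, but that Hausdorff accuracy is much cheaper. The set $X_N(\alpha)$ is consistent when $N/\sqrt l\to\infty$, and a subset of it is consistent when $N/\ln(el)\to\infty$. We know of no earlier Hausdorff bound for these sets which works with $N$ sublinear in both $l$ and $n$.

Our assumptions are as follows, with $\gamma,\lambda>0$.

i) There are non-empty sets $J_1,\dots,J_l$ covering $\{1,\dots,n\}$ such that

- a) $f_i$ is continuous, depends only on $x_j$, $j\in J_i$, and $f_i(0)=0$;
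- b) $f_i(x)-f_i(x')\ge\gamma\sum_{j\in J_i}(x_j-x_j')$ for $x\ge x'\ge0$.

ii) The law $P$ has a density, and

$$G(y')\ge e^{\lambda\|y-y'\|_1}\,G(y)\qquad\text{for }0\le y'\le y.$$

**Remark.** Assumption i) covers $f(x)=Ax$ for every non-negative matrix without zero rows or columns, $\gamma$ being its least positive entry. In [8] every $J_i$ is the whole index set, which forces $X(\alpha)$ to shrink like $1/l$. Our upper bounds include that case. Our lower bounds use $f(x)=x$, which lies outside it.

Assumption ii) says that each component of the hazard gradient $-\nabla\ln G$ (see [7]) is at least $\lambda$. By Lemma 2 it follows from the density assumptions of [8]. It also holds, with $\lambda$ independent of $l$, for independent components with hazard rates at least $\lambda$, for Markov chains on $[0,1]$ with initial and transition densities between fixed positive constants, and for mixtures of such laws. It excludes densities which vanish at the lower end of the support. Theorem 4 shows that the results fail for these.

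The proofs use dyadic chaining as in [2], a step-up threshold of the kind studied in [1], and a counting argument in the spirit of [13]. The lower bounds use standard testing methods [11], [14].

## 2. SOME AUXILIARY DEFINITIONS

Write $\beta=1-\alpha$. We fix $\alpha_0>0$ and assume $\alpha_0\le\alpha<1$. The letter $C$ denotes positive constants depending only on $\alpha_0$.

The Euclidean norm is $\|\cdot\|$. For $y\in\mathbb R^l_+$, let $|y|_0$ be the number of non-zero coordinates and $y_1^*\ge\dots\ge y_l^*$ the ordered coordinates. We call $y$ *$k$-sparse* if $|y|_0\le k$.

**Definition 1.** For non-empty sets $X',X''$ let

$$\Delta[X',X'']=\max\Big\{\sup_{x'\in X'}\inf_{x''\in X''}\|x'-x''\|,\ \sup_{x''\in X''}\inf_{x'\in X'}\|x'-x''\|\Big\}.$$

We write $\Delta_p$ when the $\ell_p$ norm is used.

**Definition 2.** The *restricted estimate* is

$$X_N^*(\alpha)=\{x\in X_N(\alpha):|f(x)|_0\le\beta N/\ln(el)\}.\tag{2}$$

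It requires no knowledge of $\lambda$ or $\gamma$. An *estimate* in general is a non-empty set $\hat X$ depending measurably on the sample.

**Definition 3.** $\mathcal P_\lambda$ is the class of laws satisfying ii). For $a\ge1$, $\mathcal Q_a$ is the class of laws on $[0,1]^l$ whose density lies between $1/2$ and $3/2$ times $\prod_i az_i^{a-1}$.

The laws in $\mathcal Q_1$ satisfy the density assumptions of [8], and $\mathcal Q_1\subset\mathcal P_{1/3}$.

**Definition 4.** A strictly stationary sequence $\{\xi^\nu\}$ is *$\Phi$-mixing* if $\Phi(k)\to0$ and the probability of any event determined by $\xi^\nu$, $\nu\ge k$, changes by at most $\Phi(k)$ under conditioning on a non-null event determined by $\xi^\nu$, $\nu\le0$.

## 3. MAIN RESULTS

### a) Independent Case

Throughout this part the observations are independent.

**Theorem 1.** Assume i) and ii). Let $u\ge0$, $L=\ln(el)+u$ and $N\ge CL$. With probability at least $1-e^{-u}$,

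1. $\displaystyle\Delta[X(\alpha),X_N(\alpha)]\le\varepsilon:=\frac C{\gamma\lambda}\Big(\sqrt{\frac{\beta L}N}+\frac{L+\sqrt l}N\Big)$,

2. $\displaystyle\Delta[X(\alpha),X^*_N(\alpha)]\le\varepsilon^*:=\frac C{\gamma\lambda}\Big(\sqrt{\frac{\beta L}N}+\frac LN\Big)$.

**Corollary 1.** Suppose also that, for all $z$, $g(\cdot,z)$ is $L_g$-Lipschitz on $\mathbb R^n_+$ and $|g(0,z)|\le M_g$. With probability at least $1-3e^{-u}$,

$$\Big|\inf_{X_N(\alpha)}\mathsf E_Ng-\inf_{X(\alpha)}\mathsf Eg\Big|\le L_g\varepsilon+\frac{CL_g\beta}{\gamma\lambda}\sqrt{\frac{\ln(en)+u}N}+CM_g\sqrt{\frac{1+u}N}.$$

The same holds with $X_N^*(\alpha)$ and $\varepsilon^*$.

**Theorem 2.** Let $n=l$ and $f(x)=x$.

1. If $N\ge4\ln(1+l)/(\alpha\beta)$, then for every estimate $\hat X$ there is a law in $\mathcal Q_1$ under which, with probability at least $1/4$,
$$\Delta[X(\alpha),\hat X]\ge\tfrac13\sqrt{\alpha\beta\ln(1+l)/N}.$$
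2. Let $P\in\mathcal P_\lambda$ have marginal densities at most $\kappa$, and let $l\ge16\kappa\beta N/(\alpha\lambda)$. With probability at least $1/2$,
$$\Delta[X(\alpha),X_N(\alpha)]\ge\sqrt l/(16\kappa N).$$

The same bounds hold for optimal values: the first for any estimator and $g=-\max_jx_j$, the second for the empirical estimator and $g=-\sum_jx_j/\sqrt l$.

When the condition on $l$ in assertion 2 fails, $\sqrt l/N$ is of order at most $\sqrt{\beta/N}$. Hence, for $f(x)=x$ and $\beta N\ge C\ln(el)$, the worst error of $X_N(\alpha)$ over $\mathcal Q_1$ has exact order

$$\sqrt{\beta\ln(el)/N}+\sqrt l/N,$$

and the minimax error has the order of the first term alone.

**Corollary 2.** Fix $\alpha,\lambda,\kappa$. Let $f(x)=x$, $N\to\infty$ and $l=l(N)$, and take any laws in $\mathcal P_\lambda$ with marginal densities at most $\kappa$. Then $\Delta[X(\alpha),X_N(\alpha)]\to0$ in probability if and only if $l=o(N^2)$. For $X_N^*(\alpha)$ it suffices that $\ln l=o(N)$.

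**Theorem 3.** Fix $\alpha,\gamma,\lambda$ and $\eta\in(0,1)$. Let $l\to\infty$ and $l\ln l/N\to0$, and put

$$r_N=\frac1{\gamma\lambda}\sqrt{\frac{2(1-\alpha)\ln l}{\alpha N}}.$$

1. $\Pr\{\Delta[X(\alpha),X_N(\alpha)]\le(1+\eta)r_N\}\to1$, uniformly over $n$, over $f$ satisfying i), and over $\mathcal P_\lambda$.
2. For $n=l$ and $f(x)=\gamma x$,
$$\inf_{\hat X}\sup_{\mathcal P_\lambda}\Pr\{\Delta[X(\alpha),\hat X]\ge(1-\eta)r_N\}\to1.$$

The proof of assertion 2 uses only the $l$ marginal quantiles. In this range, therefore, the whole feasible set has the same asymptotic minimax error as these $l$ numbers have in the maximum norm.

The next theorem shows where logarithmic dependence on $l$ ends.

**Theorem 4.** Let $n=l\ge46$, $f(x)=x$, $a\ge1$, $p\ge1$ and $t=(\alpha^2/120)\min(\beta,\sqrt{\beta l/N})$. For every estimate $\hat X$,

1. under some law in $\mathcal Q_1$, the relation $X(\alpha+t)\subset\hat X\subset X(\alpha-t)$ fails with probability at least $1/2$;
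2. under some law in $\mathcal Q_a$, with probability at least $1/2$,
$$\Delta_p[X(\alpha),\hat X]\ge\frac{\alpha t}{9a}\,\beta^{1/a-1}\,l^{1/p-1/a}.$$

For fixed $\alpha,a$ and $\beta N\ge l$, the last bound has order $l^{1/p+1/2-1/a}/\sqrt N$. A power of $l$ is thus unavoidable for every $p<2$. It is also unavoidable in the Euclidean norm for every $a>1$.

### b) Dependent Case

**Theorem 5.** Let the sequence $\{\xi^\nu\}$ be $\Phi$-mixing, and put

$$M=N\Big(1+\sum_{k=1}^{N-1}\sqrt{2\Phi(k)}\Big)^{-2}.$$

Theorem 1 and Corollary 1 remain valid if $N$ is replaced by $M$ in the bounds, in the condition $N\ge CL$, and in the cardinality limit in (2). In particular, the rates are unchanged if $\sum_k\sqrt{\Phi(k)}<\infty$.

## 4. APPENDIX

Put $Y(\alpha)=\{y\in\mathbb R^l_+:G(y)\ge\alpha\}$. Define $Y_N(\alpha)$ from $G_N$ in the same way, and let $Y_N^*(\alpha)$ consist of its points obeying the cardinality limit in (2). These are *lower sets*: with $y$ they contain every $y'$ with $0\le y'\le y$. They are closed, they contain $0$, and their preimages under $f$ are $X(\alpha)$, $X_N(\alpha)$ and $X_N^*(\alpha)$.

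**Lemma 1.** Under i), any non-empty lower sets $Y',Y''$ satisfy
$$\Delta[f^{-1}(Y'),f^{-1}(Y'')]\le\Delta[Y',Y'']/\gamma.$$

**Proof.** Let $f(x)\in Y'$ and $y\in Y''$. Choose $v^i$ supported in $J_i$ with $0\le v^i\le x$ and

$$\|v^i\|_1=\min\Big\{(f_i(x)-y_i)_+/\gamma,\ \sum_{j\in J_i}x_j\Big\}.$$

Then $f_i(x-v^i)\le y_i$, because $f_i$ has either dropped by at least $(f_i(x)-y_i)_+$ or become zero. Let $v$ be the componentwise maximum of the $v^i$. Then $0\le f(x-v)\le y$, so $f(x-v)\in Y''$. Moreover,

$$\|v\|^2\le\sum_i\|v^i\|_1^2\le\|f(x)-y\|^2/\gamma^2.$$

Take the infimum over $y$, and then exchange the two sets. $\square$

**Lemma 2.** Let $P$ have a density on $\prod_i[0,c_i]$. If the conditional density of each $\xi_i$ given the other components is at least $\lambda$ on $[0,c_i]$, then ii) holds. For a joint density between $\vartheta_1$ and $\vartheta_2$ one may take $\lambda=\vartheta_1/(\vartheta_2\max_ic_i)$.

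**Proof.** The function $G$ is absolutely continuous in $y_i$ and vanishes for $y_i\ge c_i$. For almost every $y_i<c_i$,

$$-\partial_iG(y)\ge\lambda\Pr\{\xi_j\ge y_j\text{ for all }j\ne i\}\ge\lambda G(y).$$

So $e^{\lambda\|y\|_1}G(y)$ is non-increasing in each coordinate. In the special case, the conditional density is at least $\vartheta_1/(\vartheta_2c_i)$. $\square$

In Lemmas 3–5 and in the proofs of the upper bounds we assume ii) and rescale so that $\lambda=1$. Then, for $0\le y'\le y$,

$$G(y')-G(y)\ge G(y)\|y-y'\|_1,\qquad G(y)\le e^{-\|y\|_1}.\tag{3}$$

In particular $\|y\|_1\le\ln(1/\alpha)\le\beta/\alpha$ on $Y(\alpha)$.

These lemmas use only one property of the sample. For measurable $0\le\varphi\le1$ and $t>0$,

$$\Pr\{|\mathsf E_N\varphi-\mathsf E\varphi|\ge t\}\le2\exp\Big(-\frac{Mt^2}{2(\mathsf E\varphi+t)}\Big).\tag{4}$$

For independent observations this holds with $M=N$ by Bernstein's inequality. For $\Phi$-mixing observations it holds with the $M$ of Theorem 5 by Samson [12, Theorem 2], since the dependence matrix in that theorem has norm at most $1+\sum_{k<N}\sqrt{2\Phi(k)}$. By (4), for any Borel set $A$ and $v>0$, with probability at least $1-2e^{-v}$,

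$$|P_N(A)-P(A)|\le\sqrt{2P(A)v/M}+2v/M.\tag{5}$$

Put $L=\ln(el)+u$ and $m=\beta M/L$.

**Lemma 3.** There is an absolute constant $C_1\ge1$ such that the following holds with probability at least $1-e^{-u}/2$. For all $1\le k\le\min(l,m)$, all $k$-sparse $y\in Y(\alpha^2)$, all $0\le y'\le y$ and all $\theta\in(0,1/2)$,

$$|G_N(y)-G(y)|\le C_1\sqrt{\beta kL/M},\tag{6}$$

$$(1-\theta)[G(y')-G(y)]\le G_N(y')-G_N(y)+\frac{C_1kL}{\theta M}\ln\frac{em}k.\tag{7}$$

**Proof.** Let $F_i$ be the marginal distribution functions, and put

$$B(w)=\{z\in\mathbb R_+^l:F_i(z_i)<w_i\text{ for some }i\}.$$

Each $F_i(\xi_i)$ is uniform, so $P(B(w)\setminus B(w'))\le\|w-w'\|_1$.

By ii), $F_i$ increases strictly until it reaches $1$. Hence for $y\in Y(\alpha^2)$ the complement of $\{z\ge y\}$ is $B(w)$, where $w_i=F_i(y_i)\le1-\alpha^2\le2\beta$. The vectors $w$ and $y$ have the same support.

Fix $k$ and put $\rho=kL/M=\beta k/m$. For $j\ge0$, let $W_j$ consist of the $k$-sparse vectors whose coordinates are multiples of $\beta/(k2^j)$ in $[0,3\beta]$. These sets increase with $j$, and

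$$|W_j|\le\binom lk(3k2^j+1)^k\le(4el\,2^j)^k\le e^{(j+3)kL}.\tag{8}$$

Apply (5) with $v=3(j+3)kL$ to every set $A=B(w)\setminus B(w')$ with $w,w'\in W_j$. The total probability of failure is at most $\sum_{k\ge1,\,j\ge0}2e^{-(j+3)kL}\le e^{-u}/2$. Outside that event all these sets satisfy

$$|P_N(A)-P(A)|\le\sqrt{6(j+3)\rho P(A)}+6(j+3)\rho.\tag{9}$$

Let $w$ correspond to $y$. Let $w^j$ and $\bar w^j$ be its lower and upper roundings in $W_j$, and put $j^*=\lceil\log_2(m/k)\rceil$. The set $B(w^j)\setminus B(w^{j-1})$ has probability at most $\beta2^{-j}$. The remainder $B(w)\setminus B(w^{j^*})$ lies in $B(\bar w^{j^*})\setminus B(w^{j^*})$, which has probability at most $\rho$. So (9) gives, for $0\le j_0\le j^*$,

$$\big|(P_N-P)\big(B(w)\setminus B(w^{j_0})\big)\big|\le C\sqrt{\beta\rho}\sum_{j>j_0}\sqrt{(j+3)2^{-j}}+C(j^*+3)^2\rho.\tag{10}$$

Take $j_0=0$, and apply (9) also to $B(w^0)$, whose probability is at most $2\beta$. Since $(j^*+3)^2\le C\sqrt{\beta/\rho}$, we obtain (6).

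Let $w'$ correspond to $y'$. The set $A=B(w^{j^*})\setminus B(\bar w'^{\,j^*})$ lies in $B(w)\setminus B(w')$, and $P(A)\ge G(y')-G(y)-2\rho$. By (9),

$$G_N(y')-G_N(y)\ge P_N(A)\ge(1-\theta)P(A)-C(j^*+3)\rho/\theta.$$

This proves (7). $\square$

The next lemma is deterministic and contains the main idea. With $k$ non-zero coordinates the sampling error grows like $\sqrt k$. The Euclidean slope of $G$ along these coordinates also grows at least like $\sqrt k$, and the two factors cancel.

**Lemma 4.** Let $0\le K\le l$, $\delta\in(0,\alpha)$, $\theta\in(0,1/2)$, $\tau_1\ge\dots\ge\tau_K>0$ and $s>0$, with $s\sqrt K<\delta$. Suppose that for $1\le k\le K$, every $k$-sparse $y$ with $|G(y)-\alpha|\le\delta$ and every $0\le y'\le y$ satisfy

$$|G_N(y)-G(y)|\le s\sqrt k,\tag{11}$$

$$(1-\theta)[G(y')-G(y)]\le G_N(y')-G_N(y)+\theta(\alpha-\delta)k\tau_k.\tag{12}$$

Then for every $K$-sparse $y$ in either of the sets $Y(\alpha)$, $Y_N(\alpha)$ there is $y'\le y$ in the other with

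$$\|y-y'\|\le\frac s{(1-2\theta)(\alpha-\delta)}+2\Big(\sum_{k\le K}\tau_k^2\Big)^{1/2}.$$

**Proof.** We first show that a $K$-sparse $y$ lying in exactly one of the two sets has $|G(y)-\alpha|\le\delta$. Such a $y$ is non-zero. If $G(y)<\alpha-\delta$, shrink $y$ to a multiple with $G=\alpha-\delta$, at which still $G_N\ge\alpha$. If $G(y)>\alpha+\delta$, enlarge $y$ to a multiple with $G=\alpha+\delta$, at which still $G_N<\alpha$. Both contradict (11).

For $\tau\ge0$ let $y^\tau$ have coordinates $(y_i-\tau)_+$. Put $D=\|y-y^\tau\|_1$ and $r=|y^\tau|_0$. Then $D\ge r\tau$, so for $r\ge1$,

$$\|y-y^\tau\|\le\sqrt{\tau D}\le D/\sqrt r.\tag{13}$$

a) Let $y\in Y(\alpha)$, and let $T$ be the least $\tau$ with $y^\tau\in Y_N(\alpha)$. For $\tau<T$ we have $y^\tau\in Y(\alpha)\setminus Y_N(\alpha)$. By (3) and (11),

$$\alpha D\le G(y^\tau)-G(y)\le G(y^\tau)-G_N(y^\tau)\le s\sqrt r.$$

By (13) and continuity, $\|y-y^T\|\le s/\alpha$.

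b) Let $y\in Y_N(\alpha)$. Let $k\le K$ be the largest index with $y_k^*\ge\tau_k$. If there is none, take $y'=0$. Otherwise let $z$ keep the $k$ largest coordinates of $y$ and be zero elsewhere. Then $z\in Y_N(\alpha)$ and $\|y-z\|^2\le\sum_{j\le K}\tau_j^2$.

If $z^{\tau_k}\in Y(\alpha)$, we are done, because $\|z-z^{\tau_k}\|^2=k\tau_k^2\le\sum_{j\le K}\tau_j^2$.

Otherwise $z\in Y_N(\alpha)\setminus Y(\alpha)$, and $G(z^T)=\alpha$ for some $T>\tau_k$. Put $D=\|z-z^T\|_1\ge k\tau_k$ and $r=|z^T|_0\ge1$. Use (3), (12), the inequality $G_N(z)\ge\alpha=G(z^T)$, and (11):

$$(1-\theta)(\alpha-\delta)D\le G_N(z^T)-G(z^T)+\theta(\alpha-\delta)k\tau_k\le s\sqrt r+\theta(\alpha-\delta)D.$$

Now (13) gives $\|z-z^T\|\le s/((1-2\theta)(\alpha-\delta))$. $\square$

It remains to control the points of $Y_N(\alpha)$ which are not sparse.

**Lemma 5.** Let $M\ge64L/\alpha^2$. With probability at least $1-e^{-u}/2$, all $y\in Y_N(\alpha)$ and all $k\le l$ satisfy

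$$y_k^*\le C\Big(\frac{\beta+L/M}k+\frac{\ln(el/k)}M\Big).$$

**Proof.** Put $d=\max(\beta,64L/(\alpha^2M))\le1$, $b=2d/\alpha$ and $H=M\alpha^2d/32\ge2L$.

Fix $z\ge0$ with $\|z\|_1=b$. Since $b\ge\ln(1/\alpha)+d$, (3) gives

$$t:=\alpha-G(z)\ge\alpha(1-e^{-d})\ge\alpha d/2.$$

Apply (4) to the complement of the orthant above $z$, which has probability $\beta+t$. As $\beta+2t\le4t/\alpha$,

$$\Pr\{z\in Y_N(\alpha)\}\le2e^{-M\alpha t/8}\le2e^{-2H}.$$

For given $k$ put $r=\min(k,\lfloor H/\ln(el/k)\rfloor)\ge1$. Consider the $\binom lr$ vectors with $r$ coordinates equal to $b/r$ and the others zero. If some $y\in Y_N(\alpha)$ has $y_k^*\ge b/r$, then at least $\binom kr$ of these vectors lie in $Y_N(\alpha)$. By Markov's inequality this has probability at most

$$2\binom lr\binom kr^{-1}e^{-2H}\le2(el/k)^re^{-2H}\le2e^{-H}.$$

The sum over $k$ is at most $2le^{-2L}\le e^{-u}/2$. Finally, $b/r\le b/k+2b\ln(el/k)/H$, which has the stated form. $\square$

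We shall also use the following bound, valid for real $0<K\le Q$:

$$\sum_{k\le K}\ln^2(eQ/k)\le\int_0^K\ln^2(eQ/x)\,dx\le5K\ln^2(eQ/K).\tag{14}$$

**Proof of Theorem 1.** We argue with the general $M$ of (4), on the events of Lemmas 3 and 5. Put $c_1=(\alpha_0/(2C_1))^2$ and

$$K=\min(l,\lfloor c_1m\rfloor),\qquad\delta=\alpha\beta,\qquad\theta=\tfrac14,\qquad s=C_1\sqrt{\beta L/M},$$

$$\tau_k=\frac{C_1L}{\theta^2\alpha^2M}\ln\frac{em}k.\tag{15}$$

Then $\alpha-\delta=\alpha^2$ and $s\sqrt K\le\alpha_0\beta/2<\delta$, so Lemma 3 supplies the hypotheses of Lemma 4. By (14),

$$\sum_{k\le K}\tau_k^2\le C(L/M)^2m=C\beta L/M.$$

Thus each $K$-sparse point of either set is within $C\sqrt{\beta L/M}$ of a $K$-sparse point of the other. Since $K\le\beta M/\ln(el)$, the $K$-sparse points of $Y_N(\alpha)$ belong to $Y_N^*(\alpha)$.

If $K=l$, all points are $K$-sparse. Otherwise $K+1>c_1m$. Let $y^{[K]}$ keep the $K$ largest coordinates of $y$, and recall that $\sum_{k>K}k^{-2}\le2/(K+1)$.

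For $y\in Y(\alpha)$ we have $y_k^*\le\beta/(\alpha k)$. Hence

$$\|y-y^{[K]}\|\le C\beta/\sqrt m=C\sqrt{\beta L/M}.$$

For $y\in Y_N(\alpha)$, Lemma 5 gives

$$\|y-y^{[K]}\|\le C\sqrt{\frac{\beta L}M}+\frac{CL}M+\frac CM\Big(\sum_{k\le|y|_0}\ln^2\frac{el}k\Big)^{1/2}.$$

The last sum is at most $5l$ by (14). If $y\in Y_N^*(\alpha)$, it is at most $|y|_0\ln^2(el)\le\beta ML$. Lemma 1 now gives both assertions. $\square$

**Proof of Corollary 1.** The function $\mathsf E_Ng$ is $L_g$-Lipschitz. So the error is at most $L_g$ times the Hausdorff distance, plus $\sup_{X(\alpha)}|V_x|$, where $V_x=(\mathsf E_N-\mathsf E)g(x,\xi)$.

By (4), $|V_0|\le CM_g\sqrt{(1+u)/M}$ with probability at least $1-e^{-u}$. Also by (4), $V_x-V_{x'}$ has sub-Gaussian norm at most $\sigma\|x-x'\|$, where $\sigma=CL_g/\sqrt M$.

For such a process on a bounded set $T$, Talagrand's majorizing measure theorem, in the form of [9, Theorem 4.1], gives

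$$\sup_{x,x'\in T}|V_x-V_{x'}|\le C\sigma\big(w(T)+\sqrt u\,\operatorname{diam}T\big)$$

with probability at least $1-e^{-u}$. Here $w(T)$ is the mean of $\sup_{x\in T}\langle\zeta,x\rangle$ for a standard Gaussian vector $\zeta$.

On $T=X(\alpha)$ we have $\|x\|_1\le\|f(x)\|_1/\gamma\le R:=\beta/(\alpha\gamma\lambda)$. Thus $w(T)\le R\sqrt{2\ln(2n)}$ and $\operatorname{diam}T\le2R$. $\square$

**Proof of Theorem 2.** 1. Put $\theta=\sqrt{\ln(1+l)/(\alpha\beta N)}\le1/2$. Let $P_0$ be uniform on the cube, and let $P_i$ have density $1+\theta(\beta-\mathbf 1\{z_i<\beta\})$, $i=1,\dots,l$.

The number $\sup_{X(\alpha)}\max_jx_j$ is the largest marginal $\beta$-quantile. It equals $\beta$ under $P_0$ and is at least $\beta+\frac23\theta\alpha\beta$ under each $P_i$.

Under $P_0$ the $l$ sample likelihood ratios are independent, with variances $(1+\theta^2\alpha\beta)^N-1\le l$. Their average has variance at most $1$. So the total variation distance between $P_0^N$ and $l^{-1}\sum_iP_i^N$ is at most $1/2$.

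Consequently, under one of these $l+1$ laws, any estimator of the above number errs by at least $\theta\alpha\beta/3$ with probability at least $1/4$. The estimator $\sup_{\hat X}\max_jx_j$ errs by at most $\Delta[X(\alpha),\hat X]$.

2. The vector $y$ with $y_i=\min_\nu\xi_i^\nu$ lies in $X_N(\alpha)$, and $\Pr\{y_i<1/(4\kappa N)\}\le1/4$. By Markov's inequality, with probability at least $1/2$ at least half of the $y_i$ are at least $1/(4\kappa N)$. In that case $\sum_iy_i\ge l/(8\kappa N)$.

On $X(\alpha)$ we have $\sum_ix_i\le\beta/(\alpha\lambda)\le l/(16\kappa N)$. Since $\sum_ix_i/\sqrt l$ is $1$-Lipschitz, the bounds for the optimal value and for the set follow. $\square$

Corollary 2 follows from Theorem 1 with $u=\sqrt N$, and from assertion 2 of Theorem 2 along any subsequence on which $l/N^2$ stays away from zero.

**Proof of Theorem 3.** We may take $\gamma=\lambda=1$.

1. Let $M=N$ and $u=\sqrt{\ln l}$. Then $L\sim\ln l$ and $l/m\to0$. Fix $0<\theta<\alpha\beta$. We shall apply Lemma 4 with $K=l$, $\delta=\theta$ and $\tau_k$ from (15). On the event of Lemma 3, condition (12) follows from (7). By (14),

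$$\sum_{k\le l}\tau_k^2=O\Big(\frac LN\cdot\frac lm\ln^2\frac{em}l\Big)=o\Big(\frac{\ln l}N\Big).$$

To obtain (11) with the sharp constant, fix $j_0$ so large that $2^{-j_0}\le\theta$ and the first term in (10) is at most $\theta\sqrt\rho$. Uniformly in $k\le l$ we have $\rho\to0$ and $j^*\to\infty$, and the second term in (10) is $o(\sqrt\rho)$.

If $|G(y)-\alpha|\le\theta$, then $|P(B(w^{j_0}))-\beta|\le2\theta$. The indicator of $B(w^{j_0})$ therefore has variance at most $\alpha\beta+2\theta$. By Bernstein's inequality, with probability at least $1-2e^{-v}$,

$$|(P_N-P)(B(w^{j_0}))|\le\sqrt{2(\alpha\beta+2\theta)v/N}+v/N.$$

Take $v=k\ln(4el\,2^{j_0})+ku=(1+o(1))k\ln l$. By (8), the inequality holds for all these sets and all $k$, except with probability at most $\sum_k2e^{-ku}\to0$. Also $v/N\to0$ uniformly in $k$. So (11) holds, with probability tending to one, for

$$s=\big(\sqrt{2(\alpha\beta+2\theta)}+2\theta\big)\sqrt{\ln l/N},$$

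and $s\sqrt l\to0$. Lemmas 4 and 1 bound the Hausdorff distance by

$$\frac s{(1-2\theta)(\alpha-\theta)}+o\big(\sqrt{\ln l/N}\big).$$

For small $\theta$ this is eventually below $(1+\eta)r_N$. None of the estimates depends on $n$, $f$ or $P$.

2. Fix a small $\epsilon>0$. Put $\mu=1+\epsilon$, $q=\mu^{-1}\ln(1/\alpha)$ and $\theta=(1-\epsilon)\sqrt{2\ln l/(\alpha\beta N)}\to0$. The densities

$$h_\pm(z)=\mu e^{-\mu z}\big(1\pm\theta(\beta-\mathbf 1\{z<q\})\big),\qquad z\ge0,$$

have hazard rates $\mu(1+o(1))$, uniformly in $z$. So all the products $\prod_ih_{\sigma_i}(z_i)$, $\sigma\in\{+,-\}^l$, eventually define laws in $\mathcal P_1$.

The mass of $h_\pm$ above $q$ is $\alpha(1\pm\theta\beta)$. Hence the $\beta$-quantiles are $q_\pm=q\pm(1+o(1))\theta\beta/\mu$. Since $\sup_{X(\alpha)}x_i=q_{\sigma_i}$, an estimate identifies $\sigma$ whenever its Hausdorff error is less than

$$\frac{q_+-q_-}2=(1+o(1))\frac{1-\epsilon}{1+\epsilon}\,r_N.$$

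For uniformly random $\sigma$, the best probability of identification is $(1-e_N)^l$, where $e_N$ is the Bayes error for one coordinate. Under the exponential law with rate $\mu$, $e_N$ is half the mean of $\min(R_+,R_-)$, where

$$R_\pm=(1\mp\theta\alpha)^S(1\pm\theta\beta)^{N-S}$$

and $S$ counts the observations below $q$. The event $|S-\beta N|\le\sqrt N$ has probability at least $3/4$. On it,

$$\ln R_\pm=-(1+o(1))N\theta^2\alpha\beta/2+O(\theta\sqrt N)=-\big((1-\epsilon)^2+o(1)\big)\ln l.$$

Thus $le_N\to\infty$ and $(1-e_N)^l\to0$. It remains to choose $\epsilon$ with $(1-\epsilon)/(1+\epsilon)>1-\eta$. $\square$

**Proof of Theorem 4.** Let $r=\lfloor l/2\rfloor\ge23$, and define $b$ by $(1-b)^r=\alpha$. Then $\beta\le rb\le\beta/\alpha$.

For $i\le2r$, let $A_i$ be the part of the cube where $z_i$ is the only one of the first $2r$ coordinates below $b$. These sets are disjoint and have volume $v=b(1-b)^{2r-1}\ge\alpha^2\beta/r$. Put $\theta=8t/(vr)\le1/2$. For $\sigma\in\{-1,1\}^r$, the density

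$$h_\sigma=1+\theta\sum_{j=1}^r\sigma_j(\mathbf 1_{A_{2j}}-\mathbf 1_{A_{2j-1}})$$

defines a law in $\mathcal Q_1$. Denote its survival function by $G_\sigma$.

The Kullback–Leibler divergence of the sample from a uniform sample is at most

$$N\int(h_\sigma-1)^2=2Nrv\theta^2\le128Nt^2/(\alpha^2\beta)\le r/32.$$

By the Gilbert–Varshamov lemma there are at least $e^{r/8}$ vectors $\sigma$, any two of which differ in more than $r/4$ places. By Fano's inequality, any rule for identifying one of them has average success probability at most $(r/32+\ln2)/(r/8)<1/2$. It therefore suffices to show that no set $\hat X$ has the required accuracy for two of them.

For $\omega\in\{-1,1\}^r$, let $y^\omega$ equal $b$ in place $2j-1$ if $\omega_j=1$, and in place $2j$ if $\omega_j=-1$. Its other coordinates are zero. Then

$$G_\sigma(y^\omega)=\alpha+(8t/r)\langle\sigma,\omega\rangle.$$

Given two of the chosen vectors $\sigma,\sigma'$, let $\omega=\sigma$ where they differ. Choose the other signs so that they contribute $0$ or $1$ to $\langle\sigma,\omega\rangle$. Since $r/4-1\ge r/8$,

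$$G_\sigma(y^\omega)>\alpha+t,\qquad G_{\sigma'}(y^\omega)<\alpha-t.$$

So the two inclusions cannot hold for both laws. This proves assertion 1.

For assertion 2, apply the bijection $z_i\mapsto z_i^{1/a}$ to each coordinate. It carries these laws into $\mathcal Q_a$. The image $y$ of $y^\omega$ is feasible under $\sigma$. The marginal densities of $h_{\sigma'}$ are at most $3/2$, so every $x$ feasible under $\sigma'$ satisfies

$$t<\tfrac32\sum_i(y_i^a-x_i^a)_+\le\tfrac32\,a\,b^{1-1/a}\,l^{1-1/p}\,\|y-x\|_p.$$

As $b\le3\beta/(\alpha l)$, the distance $\Delta_p$ between the two feasible sets is at least twice the stated bound. $\square$

**Proof of Theorem 5.** The proofs of Theorem 1 and Corollary 1 used the sample only through (4), which holds with the stated $M$. $\square$

**Remarks.** 1. Theorem 1 places every point of $X_N(\alpha)$ near a feasible point. It does not say that the point itself is feasible at a level close to $\alpha$. For the uniform law and $N\ll l\ll N^2$, the vector of coordinatewise sample minima has $G_N=1$ and $G\to0$ in probability, while the Hausdorff distance tends to zero.

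2. We have not determined the exact constant outside the range of Theorem 3, and we do not claim that the dependence on $\Phi$ in Theorem 5 is optimal.

## REFERENCES

[1] F. Abramovich, Y. Benjamini, D. L. Donoho and I. M. Johnstone: Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* 34 (2006), 584–653.

[2] C. Aistleitner: Covering numbers, dyadic chaining and discrepancy. *J. Complexity* 27 (2011), 531–540.

[3] E. Di Bernardino and T. Laloë: Estimating level sets of a distribution function using a plug-in method: a multidimensional extension. arXiv:1202.2035 (2012).

[4] B. Doerr: A lower bound for the discrepancy of a random point set. *J. Complexity* 30 (2014), 16–20.

[5] S. Heinrich, E. Novak, G. W. Wasilkowski and H. Woźniakowski: The inverse of the star-discrepancy depends linearly on the dimension. *Acta Arith.* 96 (2001), 279–302.

[6] R. Henrion and W. Römisch: Hölder and Lipschitz stability of solution sets in programs with probabilistic constraints. *Math. Program.* 100 (2004), 589–611.

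[7] N. L. Johnson and S. Kotz: A vector multivariate hazard rate. *J. Multivariate Anal.* 5 (1975), 53–66.

[8] V. Kaňková: On the convergence rate of empirical estimates in chance constrained stochastic programming. *Kybernetika* 26 (1990), 6, 449–461.

[9] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin: A simple tool for bounding the deviation of random matrices on geometric sets. arXiv:1603.00897 (2016).

[10] J. Luedtke and S. Ahmed: A sample approximation approach for optimization with probabilistic constraints. *SIAM J. Optim.* 19 (2008), 674–699.

[11] P. Massart: *Concentration Inequalities and Model Selection.* Springer, Berlin 2007.

[12] P.-M. Samson: Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Ann. Probab.* 28 (2000), 416–461.

[13] J. P. Schmidt, A. Siegel and A. Srinivasan: Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* 8 (1995), 223–250.

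[14] A. B. Tsybakov: *Introduction to Nonparametric Estimation.* Springer, New York 2009.
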